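# The worst-case size of placebo tests with heterogeneous clusters under symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how far the placebo test of Hagemann (2019a) can overreject when the $q$ cluster-level estimates are independent, continuously distributed, and symmetric about a common value, but otherwise unrestricted. Fix a level $\alpha<1/2$ and let both arms grow. With arms of equal size, the worst-case size is $\alpha+(z\varphi(z)+o(1))(\log q)/q$, where $z$ is the normal $1-\alpha$ quantile and $\varphi$ is the normal density. For the test without variance adjustment, I find the exact leading term whenever the treated share tends to one half, and I give explicit bounds for finite $q$. With the adjustment, the worst-case size tends to $\alpha$ if and only if the arms are eventually of exactly equal size. If the estimates are also unimodal or normal, it does so if and only if the treated share tends to one half.

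## 1. Introduction

Empirical studies often compare a few treated states, villages, or firms with a few untreated ones. Estimates from such clusters can differ enormously in precision. The placebo test of Hagemann (2019a) computes one estimate per cluster and ranks the treated-minus-untreated average among its values under all reassignments of the treatment labels. His main theorem shows that, after a variance adjustment, the test has the correct limiting size as the number of clusters $q$ grows. The theorem gives no rate, and its moment conditions prevent any cluster from carrying a non-negligible share of the variance. For fixed $q$, his guarantee requires identically distributed limits.

In this paper, I remove all restrictions on scales and moments and assume instead that the estimates are independent, continuously distributed, and symmetric. I obtain three results.

First, the size error of the unadjusted test has an explicit bound for every design, which also allows for approximate symmetry. With equal arms the adjusted and unadjusted tests coincide, and the bound under exact symmetry is $(2\log q+5)/q$. Second, at fixed levels below one half, I find the exact leading term of the worst-case overrejection of the unadjusted test, including its constant, whenever the treated share tends to one half. Third, I characterize the sequences of growing designs along which the size conclusion of Hagemann's theorem holds uniformly. Over symmetric distributions, the variance adjustment turns out to be fragile. If the arms differ by a single cluster, the worst-case size of the adjusted 5% test eventually exceeds 14%, while that of the unadjusted test tends to 5%.

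The closest earlier work is Hagemann (2019b). For heterogeneous normal estimates, he bounds the size of the unadjusted test at its most conservative nontrivial critical value and treats other critical values by simulation. Romano (1990), Janssen (1997), and Chung and Romano (2013) explain how balance and studentization make permutation tests asymptotically valid under moment conditions. Kashlak (2022) gives Berry–Esseen-type bounds for two iid samples with third moments. Ibragimov and Müller (2016) obtain a conservative $t$ test under normality. Canay, Romano, and Shaikh (2017) need only approximate symmetry, but their test requires treated and untreated clusters to be matched. Chen, Kiesel, and Woody (2026) study dominant units under random assignment. I know of no earlier determination of the worst-case size studied here.

The proofs borrow several ideas. Conditioning on absolute values is standard in sign-change inference (Hartigan, 1969; Canay et al., 2017). The placebo assignments then drive a random walk on sign vectors whose eigenvalues are Krawtchouk polynomials (MacWilliams and Sloane, 1977). I use these in the manner of the expander mixing lemma (Alon and Chung, 1988). Filmus and Mossel (2019) compare slices with the full cube for other purposes. One bound adapts the factor-of-two argument of Rüschendorf (1982) and Meng (1994); see also Barber and Ramdas (2026). The exact constant requires two further steps: a sharp tail bound for the Fourier expansion of a half-space, and a least favorable distribution tuned to the given level.

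Section 2 defines the tests, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Technical results and proofs are in the appendices.

Products of vectors are taken coordinatewise. I write $|\cdot|$ for cardinality and for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the spectral norm. A *random sign* is uniform on $\{-1,1\}$, and $B_k$ is a sum of $k$ independent random signs. Throughout, $z=\Phi^{-1}(1-\alpha)$ and $\varphi=\Phi'$, where $\Phi$ is the standard normal distribution function.

## 2. Placebo inference with heterogeneous clusters

Clusters $1,\dots,q_1$ are treated and the remaining $q_0$ are not, where $q_1,q_0\ge2$ and $q=q_1+q_0$. Cluster $k$ supplies an estimate $\hat\theta_k$ of $\theta_1=\theta_0+\beta$ if it is treated and of $\theta_0$ otherwise. Denote the estimation error by $X_k$. The problem is to test $H_0\colon\beta=0$ against $\beta>0$.

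**Example 2.1** (Difference in differences). Let $Y_{t,k}=\theta_0I_t+\beta I_tD_k+c_k+U_{t,k}$, where $I_t$ marks periods after an intervention and $D_k$ marks treated clusters. Take $\hat\theta_k$ to be the average of $Y_{t,k}$ after the intervention minus its average before. □

Describe the design by
$$d=q_1-q_0,\qquad \rho=\frac{|d|}{q},\qquad \epsilon=\frac{|d|+1}{q},\qquad L=\log\frac1\epsilon .$$
Let $w_k=1$ for treated and $w_k=-1$ for untreated clusters. The placebo assignments form the set $\Pi=\{\eta\in\{-1,1\}^q:\sum_k\eta_k=d\}$, and $P_\eta$ refers to a uniform draw from $\Pi$. For $x\in\mathbb R^q$, let $T(\eta,x)$ be the mean of $x$ over $\{k:\eta_k=1\}$ minus its mean over the other indices. Let $\hat S^2(\eta,x)=s_1^2/q_1+s_0^2/q_0$, where $s_1^2$ and $s_0^2$ are the unbiased sample variances of these two groups.

**Algorithm 2.2** (Placebo tests; Hagemann, 2019a). At $x=\hat\theta$, compute the adjusted or the unadjusted $p$-value,
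$$\hat p(x)=P_\eta\Big(\frac{T(\eta,x)}{\hat S(\eta,x)}\ge\frac{T(w,x)}{\hat S(w,x)}\Big),\qquad \bar p(x)=P_\eta\big(T(\eta,x)\ge T(w,x)\big).$$
Reject if it is at most $\alpha$.

*Remarks.* (i) Both $p$-values are location invariant, so under $H_0$ they can be evaluated at $X$. The set $S=\{k:\eta_k\ne w_k\}$ contains equally many clusters from each arm, and
$$\bar p(x)=P_\eta(\eta'x\ge w'x)=P_\eta\Big(\sum_{k\in S}w_kx_k\le0\Big).\tag{1}$$

(ii) Let $\bar x$ be the pooled mean and $\kappa_j=1/(q_j(q_j-1))$. Put
$$U=\sum_{k:\eta_k=1}(x_k-\bar x),\qquad \Lambda=\kappa_1\sum_{k:\eta_k=1}(x_k-\bar x)^2+\kappa_0\sum_{k:\eta_k=-1}(x_k-\bar x)^2.\tag{2}$$
Then $T=qU/(q_1q_0)$ and $\hat S^2=\Lambda-(\kappa_1/q_1+\kappa_0/q_0)U^2$. The adjusted test therefore ranks assignments by $U/\sqrt\Lambda$, and the unadjusted test ranks them by $U$. If $q_1=q_0$, then $\Lambda$ does not depend on $\eta$, and $\hat p=\bar p$ whenever $\hat p$ is defined. □

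## 3. Assumptions and worst-case size

The benchmark is Theorem 3.3 of Hagemann (2019a). It assumes that $q\to\infty$, that $q_1/q$ converges in $(0,1)$, and that $\nu X_k=Z_k+R_k$ for a common rate $\nu\to\infty$. The $Z_k$ are independent and centered, with uniformly bounded moments of some order above two and average variance bounded away from zero, and $\sum_k|R_k|=o_P(\sqrt q)$. It concludes that $P(\hat p\le\alpha)$ tends to $\alpha$ if $\beta=0$ and to one if $\beta>0$. I work with the following condition instead.

**Assumption 3.1.** The errors $X_1,\dots,X_q$ are independent. There are continuous distribution functions $F_k$, each symmetric about zero, such that
$$\sum_{k=1}^q\sup_t|P(X_k\le t)-F_k(t)|\le\Delta .$$

The $F_k$ need not be related to one another or have any moments. Section 4 gives examples with $\Delta=0$ and with $\Delta\to0$. Hagemann's condition allows errors that remain skewed, so neither condition implies the other.

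**Theorem 3.2.** *Let $\alpha\in(0,1)$.*

*(i) If Assumption 3.1 holds and $\beta=0$, then*
$$\big|P(\bar p(\hat\theta)\le\alpha)-\alpha\big|\le\rho\sqrt L+\frac{2L}{q}+5\epsilon+\Delta .$$

*(ii) If in addition $q_1=q_0$, then $P(\bar p(\hat\theta)\le\alpha)\le2\alpha+1/(2q)+\Delta$.*

*(iii) If $\beta>0$, then $\bar p(\hat\theta)\le1/|\Pi|+(\bar e_1+\bar e_0)/\beta$, where $\bar e_1$ and $\bar e_0$ are the averages of $|X_k|$ over the two arms.*

Part (iii) gives consistency against fixed alternatives whenever $\bar e_1+\bar e_0\to0$ in probability and $\limsup1/|\Pi|<\alpha$. The constants in (i) and (ii) are conservative. For very small $q$, they do not replace the numerical calibration of Hagemann (2019b).

To state the main results, let $\mathcal S$ be the set of laws of $X$ with independent, continuous coordinates that are symmetric about zero. Let $\mathcal U\subset\mathcal S$ require the coordinates to be unimodal, and let $\mathcal N\subset\mathcal U$ require them to be normal. Define
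$$\operatorname{size}(p,\mathcal P)=\sup_{P\in\mathcal P}P(p(X)\le\alpha).$$

**Theorem 3.3.** *Fix $\alpha\in(0,1/2)$. If $q\to\infty$ and $q_1/q\to1/2$, then*
$$\operatorname{size}(\bar p,\mathcal S)=\alpha+(1+o(1))\,\mathcal E,\qquad\text{where}\quad \mathcal E=\varphi(z)\Big(\rho\sqrt{2L}+\frac{zL}{q}\Big).$$
*In particular, if $q_1=q_0$, then $\operatorname{size}(\hat p,\mathcal S)=\alpha+(z\varphi(z)+o(1))(\log q)/q$.*

*Remark.* At $\alpha=.05$, the constant $z\varphi(z)$ is about $.17$. The first term in $\mathcal E$ is the cost of imbalance. It dominates once $|q_1-q_0|$ is much larger than $\sqrt{\log q}$. The second term arises because a placebo assignment must preserve the number of treated clusters. The least favorable laws constructed in the proof have only about $L^2$ noisy clusters. □

The next theorem says exactly when the size conclusion of the benchmark theorem holds uniformly.

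**Theorem 3.4.** *Fix $\alpha\in(0,1/2)$ and consider any sequence of designs with $\min\{q_1,q_0\}\to\infty$.*

*(i) For each $\mathcal P\in\{\mathcal N,\mathcal U,\mathcal S\}$, $\operatorname{size}(\bar p,\mathcal P)\to\alpha$ if and only if $q_1/q\to1/2$.*

*(ii) For each $\mathcal P\in\{\mathcal N,\mathcal U\}$, $\operatorname{size}(\hat p,\mathcal P)\to\alpha$ if and only if $q_1/q\to1/2$.*

*(iii) $\operatorname{size}(\hat p,\mathcal S)\to\alpha$ if and only if $q_1=q_0$ for all but finitely many designs in the sequence.*

The failures can be quantified.

**Proposition 3.5.** *(i) For every design and both $p\in\{\hat p,\bar p\}$,*
$$\operatorname{size}(p,\mathcal N)\ge\min\Big\{\frac12,\frac{\alpha-1/|\Pi|}{1-\rho}\Big\}.$$
*If $q_1=q_0$, then also $\operatorname{size}(p,\mathcal N)\ge\min\{1/4,(\alpha-1/|\Pi|)(q-1)/(q-2)\}$.*

*(ii) Suppose $q\to\infty$ and $q_1/q\to1/2$, but $q_1\ne q_0$. If $k$ and $\tau$ are positive integers with $P(B_k>\tau)+2^{-k}<\alpha$, then $\liminf\operatorname{size}(\hat p,\mathcal S)\ge P(B_k\ge\tau)$.*

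*Remarks.* (i) At $\alpha=.05$, the choice $k=8$, $\tau=4$ in part (ii) gives the lower bound $37/256>.14$. Studentization can break ties systematically in favor of the observed assignment, however small the imbalance.

(ii) For equal arms and fixed $\alpha<1/4$, the worst-case overrejection under normality lies between constant multiples of $1/q$ and $(\log q)/q$ for large $q$. I do not know whether the logarithm is needed for this smaller class.

(iii) Uniform validity can be restored in an unbalanced design. Without looking at the data, split the larger arm into $\min\{q_1,q_0\}$ groups and average the estimates within each group. Assumption 3.1 carries over with the same $\Delta$, because Kolmogorov distance is scale invariant and subadditive under convolution. Theorem 3.2 then applies with equal arms. □

## 4. Examples

**Example 4.1** (Difference in differences, continued). Suppose the vectors $U_k=(U_{t,k})_t$ are independent across clusters and have densities, and that $U_k$ has the same law as $-U_k$. Each $X_k$ is a nonzero linear function of $U_k$, so Assumption 3.1 holds with $\Delta=0$. This covers two-period panels, cluster-level shocks, and random walks with Cauchy increments of arbitrary cluster-specific scale. □

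**Example 4.2** (Large clusters of unequal size). Fix $q$ and suppose the $X_k$ are independent. Suppose that, for some scales $\sigma_k>0$, each $X_k/\sigma_k$ converges in distribution to a continuous symmetric law as the clusters grow. By Pólya's theorem, Assumption 3.1 holds with $\Delta\to0$. Both the limits and the rates of convergence may differ across clusters.

For a quantitative version, let $\hat\theta_k$ be the mean of $m_k$ iid observations whose standardized third absolute moment is at most $C$. The Berry–Esseen theorem permits $\Delta=C\sum_km_k^{-1/2}$ for every $q$, whatever the variances. □

## 5. Conclusion

For independent, continuous, symmetric cluster estimates and equal arms, the placebo test is uniformly asymptotically valid without moment or scale conditions. At fixed levels below one half, its worst-case overrejection is asymptotic to $z\varphi(z)(\log q)/q$. The unadjusted test tolerates a vanishing imbalance at the cost given in Theorem 3.3. The adjusted test tolerates it under unimodality but not under symmetry alone. Neither is uniformly valid if the imbalance persists.

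## Appendix A. Technical results

Let $y$ be a vector of $q$ independent random signs. Write $\chi_J(y)=\prod_{k\in J}y_k$ and $\hat G(J)=E\,G\chi_J$. I use the following known facts, in which $t>0$.

- **(F1)** $P(b'y>|b|\sqrt{2t})\le e^{-t}$ (Hoeffding's inequality).
- **(F2)** If $Q$ has degree two and $r\ge2$, then $(E|Q|^r)^{1/r}\le(r-1)(EQ^2)^{1/2}$ (O'Donnell, 2014, Theorem 9.21).
- **(F3)** If $A$ is positive semidefinite, then $P(y'Ay>\operatorname{tr}A+2|A|\sqrt t+2\|A\|t)\le e^{-t}$ (Hsu, Kakade, and Zhang, 2012).
- **(F4)** For an absolute constant $C$ and every $A$, $P(y'Ay>\operatorname{tr}A+C|A|\sqrt t+C\|A\|t)\le2e^{-t}$ (Rudelson and Vershynin, 2013).
- **(F5)** If $G$ is increasing with values in $\{0,1\}$, then $\sum_J|J|\hat G(J)^2\le\sqrt q/4$ (O'Donnell, 2014, Chapter 2).
- **(F6)** If $\upsilon_k$ are independent and uniform on $[-1,1]$ and $|b|=1$, then the density of $b'\upsilon$ is at most $1/\sqrt2$ (Ball, 1986).

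The first lemma bounds the moments $K_j=E_\eta\,\eta_1\cdots\eta_j$ of a placebo assignment.

**Lemma A.1.** *We have $K_1=d/q$. If $q\ge9$ and $\epsilon\le1/5$, then $|K_2+1/q|\le6.75\epsilon^2$ and $|K_j|\le6.75\epsilon^2$ for $3\le j\le q/2$. If $d=0$, then $|K_j|\le1/(q-1)$ for $1\le j\le q/2$.*

Let $\Omega$ be either half of the cube on which $\prod_ky_k$ is constant, and let $P_\Omega$ be uniform on it. Because $w\eta$ has an even number of negative entries, the operator $\mathcal Kg(y)=E_\eta\,g(w\eta y)$ acts on functions on $\Omega$. The $\chi_J$ with $|J|\le q/2$, taking one from each complementary pair, form an orthonormal basis of $L^2(P_\Omega)$. They satisfy
$$\mathcal K\chi_J=\chi_J(w)K_{|J|}\,\chi_J.\tag{3}$$

Let $a\in(0,\infty)^q$ be such that $f(y)=a'y$ is injective on the cube. Put
$$p(y)=\bar p(wya)=P_\eta\big(f(w\eta y)\ge f(y)\big).$$
For a *grid point* $t\in\{0,1/|\Omega|,\dots,1\}$, let $g_t$ be the indicator of the $t|\Omega|$ points of $\Omega$ at which $f$ is largest. Define $b_i=E_\Omega g_ty_i$, and define the matrix $M$ by $M_{ij}=E_\Omega g_ty_iy_j$ for $i\ne j$ and $M_{ii}=0$.

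**Lemma A.2.** *For every grid point $t$,*
$$t-P_\Omega(\mathcal Kg_t>\alpha)\le P_\Omega(p\le\alpha)\le t+P_\Omega(\mathcal Kg_t\le\alpha).\tag{4}$$
*If $q\ge9$ and $\epsilon\le1/5$, then $|b|^2+|M|^2/2\le1/4$ and*
$$\mathcal Kg_t(y)=t+\frac dq\,b'(wy)-\frac1{2q}(wy)'M(wy)+R(y),\qquad E_\Omega R^2\le11.4\,\epsilon^4.\tag{5}$$

The next lemma supplies the constants in Theorem 3.3.

**Lemma A.3.** *Fix $\alpha\in(0,1/2)$ and $\gamma>0$. Let $q\to\infty$, $\epsilon\to0$, and $t\to\alpha$. Eventually, for all $a$ and $\Omega$, and for $y$ uniform on the cube,*
$$P\big(|b'y|>(\varphi(z)+\gamma)\sqrt{2L}\big)\le2\epsilon,\qquad P\big(\tfrac12y'My>(z\varphi(z)+\gamma)L\big)\le4\epsilon .$$

The last two lemmas construct linear forms with a prescribed tail probability and a large atom at the threshold.

**Lemma A.4.** *Let $\tau\to\infty$ through even integers and let $\alpha'\to\alpha\in(0,1/2)$. There are even integers $k$ such that $\tau/\sqrt k\to z$, $P(B_k=\tau)\asymp\tau^{-1}$, and $0<\alpha'-P(B_k>\tau)\asymp\tau^{-2}$.*

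**Lemma A.5.** *Fix an integer $m\ge2$. Let $N$ be a sufficiently large power of two and let $1/N\le\mu\le1/(4^mm!)$. There is an integer-valued affine function $h$ of $m\log_2(2N)$ independent random signs such that*
$$\mu-N^{-m/2}\le P(h>0)\le\mu\qquad\text{and}\qquad P(h=0)\ge N^{-2}.$$

## Appendix B. Proofs

**Proof of Lemma A.1.** Multiplying $\eta_1\cdots\eta_j$ by $\sum_k\eta_k=d$ and taking expectations gives
$$(q-j)K_{j+1}=dK_j-jK_{j-1}.$$
Thus $K_1=d/q$ and $K_2=(d^2-q)/(q(q-1))$. Let $m=\min\{q_1,q_0\}$. For $1\le j\le m$ we have $|d|+j\le q-j$, and hence $|K_{j+1}|\le\max\{|K_j|,|K_{j-1}|\}$. This proves the claim for $d=0$.

Now let $q\ge9$ and $\epsilon\le1/5$. Then $m\ge3$ and $\epsilon_*=(|d|+1)/(q-3)\le1.5\epsilon\le.3$. Both $|K_1|$ and $|K_2|$ are at most $\epsilon_*$, and
$$|K_2+1/q|=\frac{|d^2-1|}{q(q-1)}\le\epsilon_*^2 .$$
The recursion gives $|K_3|\le2\epsilon_*^2\le\epsilon_*$ and then $|K_4|\le3\epsilon_*^2$. Hence $|K_j|\le3\epsilon_*^2\le6.75\epsilon^2$ for $3\le j\le m$.

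For $m<j\le q/2$, note that $|K_j|=|E(-1)^{|A\cap B|}|$, where $A$ and $B$ are independent uniform subsets of sizes $m$ and $j$. This expression is symmetric in $m$ and $j$. It therefore equals $|K_m|$ for a design whose smaller arm has $j$ clusters. That design has smaller imbalance, so the bound just proved applies. □

**Proof of Lemma A.2.** If $g_t(y)=0$, then $f\ge f(y)$ on the support of $g_t$, so $p(y)\ge\mathcal Kg_t(y)$. If $g_t(y)=1$, then every point of $\Omega$ with $f\ge f(y)$ lies in that support, so $p(y)\le\mathcal Kg_t(y)$. These two facts give (4).

The variance of $g_t$ is at most $1/4$, so Parseval's identity bounds $|b|^2+|M|^2/2$. Expand $g_t$ in the basis (3) and apply Lemma A.1 to obtain (5) with $E_\Omega R^2\le(6.75\epsilon^2)^2/4$. □

**Proof of Theorem 3.2.** By (1), the event $\{\bar p\le\alpha\}$ is monotone in each coordinate, so its one-dimensional sections are half-lines. Replacing the law of $X_k$ by $F_k$, one coordinate at a time, therefore changes its probability by at most $\Delta$ in total. For (i) and (ii), I may thus assume that the law of $X$ is in $\mathcal S$.

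Write $X=wya$ with $a_k=|X_k|$. Then $y$ is uniform and independent of $a$, and $f$ is almost surely injective. It suffices to bound $P_\Omega(p\le\alpha)$ for each $a$ and $\Omega$.

(i) The bound is trivial unless $\epsilon<1/5$ and $(2L+5)/q<1$, which force $L>1$ and $q\ge9$. Put
$$\delta=\rho\sqrt{(L+1)/2}+\frac{eL}{2q}+\epsilon .$$
On the full cube, (F1) shows that the linear term in (5) exceeds the first summand of $\delta$ in a given direction with probability at most $e^{-L-1}$. The quadratic term has $L^2$ norm at most $1/(2q)$. By (F2) with $r=L+1$ and Markov's inequality, its absolute value exceeds the second summand with probability at most $e^{-L-1}$. Under $P_\Omega$, these probabilities at most double.

Also, $P_\Omega(|R|\ge\epsilon)\le11.4\epsilon^2\le2.28\epsilon$. For either sign, therefore,
$$P_\Omega\big(\pm(\mathcal Kg_t-t)\ge\delta\big)\le4\epsilon/e+2.28\epsilon\le3.76\epsilon .$$
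Apply (4) with the smallest grid point $t\ge\alpha+\delta$ and with the largest grid point $t\le\alpha-\delta$. If one of these does not exist, the corresponding bound is trivial. The grid has mesh $2^{1-q}\le.04\epsilon$, so
$$|P_\Omega(p\le\alpha)-\alpha|\le\delta+3.8\epsilon\le\rho\sqrt L+2L/q+5\epsilon .$$

(ii) Assume $\alpha\le1/2$. Let $A=\{y\in\Omega:p(y)\le\alpha\}$ and suppose $\mu=P_\Omega(A)>0$. The pair $(y,w\eta y)$ is exchangeable, so
$$\alpha\mu\ge E_\Omega1_Ap\ge\tfrac12P(y\in A,\ w\eta y\in A)=\tfrac12E_\Omega1_A\mathcal K1_A .$$
We have $-\Omega=\Omega$ and $p(y)+p(-y)>1$, so $A$ and $-A$ are disjoint. Thus $g=(1_A+1_{-A})/2$ has mean $\mu$ and variance $\mu/2-\mu^2$. Since $-\eta$ has the law of $\eta$, the function $\mathcal K1_A$ is even and equals $\mathcal Kg$. By (3) and Lemma A.1,
$$2\alpha\mu\ge E_\Omega g\mathcal Kg\ge\mu^2-\frac{\mu/2-\mu^2}{q-1}.$$
Rearranging gives $\mu\le2\alpha+1/(2q)$.

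(iii) In (1), $S$ is empty with probability $1/|\Pi|$. Given $|S|=2j>0$, it consists of a uniform $j$-subset of each arm. The event in (1) then implies $\sum_{k\in S}|X_k|\ge j\beta$. This sum has conditional mean $j(\bar e_1+\bar e_0)$, so Markov's inequality gives the result. □

**Proof of Lemma A.3.** All estimates below are uniform in $a$ and $\Omega$. Extend $g_t$ to an increasing function $G=1\{f\ge c\}$ on the cube. Then $E_\Omega g_t\chi_J=\hat G(J)\pm\hat G(J^c)$, and (F5) gives $\sum_{|J|\ge q-2}\hat G(J)^2\to0$. Hence $EG\to\alpha$. For unit vectors $v$ and $V=v'y$, it also follows that
$$b'v=E\,GV+o(1),\qquad v'Mv=E\,G(V^2-1)+o(1).$$
Eventually $EG<1/2$, so $c>0$ and $G(y)+G(-y)\le1$. Therefore
$$E\,GV\le zEG+E(V-z)_+,\qquad E\,G(V^2-1)\le(z^2-1)EG+\tfrac12E(V^2-z^2)_+ .$$
If $V$ were standard normal and $EG=\alpha$, the right-hand sides would equal $\varphi(z)$ and $z\varphi(z)$.

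Fix $\gamma_0>0$. By the central limit theorem and $EV^4\le3$, there is a $\zeta>0$ such that, eventually,
$$b'v\le\varphi(z)+\gamma_0\quad\text{and}\quad v'Mv\le z\varphi(z)+\gamma_0\qquad\text{whenever }|v|=1,\ \max_i|v_i|\le\zeta.\tag{6}$$

Let $H=\{i:b_i^2+\sum_jM_{ij}^2>\gamma_0^2\zeta^2\}$, so that $|H|\le1/(2\gamma_0^2\zeta^2)$. Obtain $b^*$ and $M^*$ by setting all entries with an index in $H$ to zero. If $|b^*|>\varphi(z)+\gamma_0$, then $v=b^*/|b^*|$ has entries bounded by $\zeta$ and violates (6). If $M^*$ has an eigenvalue above $z\varphi(z)+\gamma_0$, then the eigenvalue equation and the Cauchy–Schwarz inequality bound the entries of its unit eigenvector by $\zeta$. This again violates (6). So neither case occurs.

Because $|b'y|\le|H|+|b^{*\prime}y|$ and $L\to\infty$, the first claim follows from (F1) for $\gamma_0<\gamma$.

For the second claim, the terms of $y'My$ with both indices in $H$ sum to $O(1)$. By (F1), conditional on the signs in $H$, the terms with exactly one index in $H$ sum to at most $O(\sqrt L)$ outside an event of probability $\epsilon$.

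Let $M_1$ and $M_0$ be the spectral components of $M^*$ for eigenvalues in $(\gamma_0,\infty)$ and $[-\gamma_0,\gamma_0]$, respectively. Then $y'M^*y\le y'M_1y+y'M_0y$. Since $\operatorname{tr}M^*=0$, both $\operatorname{tr}M_1$ and $|\operatorname{tr}M_0|$ are at most $|M|^2/\gamma_0=O(1)$. Apply (F3) to $M_1$ and (F4) to $M_0$. Outside an event of probability $3\epsilon$,
$$\tfrac12y'M^*y\le\big(z\varphi(z)+\gamma_0+C\gamma_0/2\big)L+O(\sqrt L).$$
Take $\gamma_0$ small enough to finish. □

**Proof of Lemma A.4.** For even $k$, let $\psi(k)=P(B_k>\tau)$. Then
$$\psi(k+2)-\psi(k)=\tfrac14\big(P(B_k=\tau)-P(B_k=\tau+2)\big)=P(B_k=\tau)\frac{\tau+1}{2(k+\tau+2)}.$$
Thus $\psi$ increases from $0$ to $1/2$. Choose the largest even $k$ with $\psi(k+2)\le\alpha'$. The central limit theorem gives $\tau/\sqrt k\to z$, and Stirling's formula gives $P(B_k=\tau)\asymp\tau^{-1}$. The increments of $\psi$ at $k$ and $k+2$ are therefore of exact order $\tau^{-2}$. The gap $\alpha'-\psi(k)$ lies between the first increment and the sum of the two. □

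**Proof of Lemma A.5.** The construction is a greedy binomial expansion. Let $H$ be a sum of $m$ independent uniform variables on $\{0,\dots,N-1\}$, and let $\xi_1,\dots,\xi_m$ be independent fair bits. These are affine in $m\log_2(2N)$ signs. With $c(s)=\binom{s+m-1}{m}$, we have $P(H<s)=c(s)/N^m$ for $0\le s\le N$.

Put $R_0=\mu(2N)^m$. For $j=0,\dots,m$, let $s_j\ge0$ be the largest integer with $c(s_j)\le R_j$, and put $R_{j+1}=R_j-c(s_j)$. Since $c(s)\ge s^m/m!$, we have $s_0\le N/2$ and
$$R_{j+1}<c(s_j+1)-c(s_j)\le(s_j+1)^{m-1}\le C_m(1+R_j)^{1-1/m}.$$
Iterating gives $R_{m+1}=O(N^{m/e})$, which is at most $N^{m/2}$ for large $N$. Moreover, $R_0\to\infty$ and $R_1=o(R_0)$. Hence $s_j\le s_1<s_0/2$ for all $j\ge1$ when $N$ is large.

Define
$$h=s_0-H-\sum_{j=1}^m(s_0-s_j)\xi_j .$$
If two or more of the $\xi_j$ equal one, then $h<0$. Consequently,
$$P(h>0)=(2N)^{-m}\sum_{j=0}^mc(s_j)=\mu-(2N)^{-m}R_{m+1}.$$
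Finally, the event that all $\xi_j$ vanish and $H=s_0$ gives
$$P(h=0)\ge\frac{c(s_0+1)-c(s_0)}{(2N)^m}=\frac{m}{s_0+m}\cdot\frac{c(s_0+1)}{(2N)^m}\ge\frac\mu N\ge N^{-2}.\qquad\square$$

**Proof of Theorem 3.3.** Here $\epsilon\to0$ and $L\to\infty$, so $\epsilon=o(\mathcal E)$.

*Upper bound.* Condition on $a$ and $\Omega$ as in the proof of Theorem 3.2. Fix $\gamma>0$, and let $t$ be the smallest grid point that is at least
$$\alpha+(\varphi(z)+\gamma)\rho\sqrt{2L}+(z\varphi(z)+\gamma)L/q+\epsilon .$$
Then $t\to\alpha$. By (5) and Lemma A.3, $P_\Omega(\mathcal Kg_t\le\alpha)\le12\epsilon+11.4\epsilon^2$. Now (4) gives $\operatorname{size}(\bar p,\mathcal S)\le t+O(\epsilon)$. Since $\gamma$ is arbitrary, the upper bound follows.

*Lower bound.* The idea is to order sign patterns so that all patterns ranked near $\alpha$ have unusually small placebo $p$-values. Fix an integer $m>7$. Constants below may depend on $m$ and $\alpha$.

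*Step 1: the distribution.* Apply Lemma A.4 with $\tau=2\lceil L\rceil$ and $\alpha'=\alpha-\epsilon^{1-1/m}$ to obtain $k\asymp L^2$. Then
$$\mu=\frac{\alpha'-P(B_k>\tau)}{P(B_k=\tau)}\asymp\frac1L .$$
Apply Lemma A.5 with this $\mu$ and a power of two $N\in[\epsilon^{-2/m},2\epsilon^{-2/m})$ to obtain $h$.

Let $I_1$ consist of $k/2$ treated and $k/2$ untreated clusters. Assign the signs on which $h$ depends to a disjoint set $I_2$ of $O(L)$ clusters, and put $I=I_1\cup I_2$. There are enough clusters because $|I|\asymp L^2\le(\log q)^2$.

Choose $\varsigma\in\{-1,1\}$ with $\varsigma d=-|d|$. For $y\in\{-1,1\}^I$, define
$$F=\sum_{i\in I_1}y_i,\qquad D=\varsigma\sum_{i\in I_1}w_iy_i .$$
Let $f(y)=\sum_{i\in I}a_iy_i$ be the linear part of $F+\vartheta h+\vartheta^2D+\vartheta^3\sum_{i\in I}2^iy_i$. For small $\vartheta>0$, $f$ is injective and orders points first by $F$, then by $h$, and then by $D$.

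Let $y$ be uniform and put $s=w_Iy$. Set $X_i=a_is_i$ for $i\in I$ and $X_i=0$ otherwise. Add independent symmetric uniform noise to every coordinate, small enough to preserve all strict inequalities between the numbers $\eta'X$. The resulting law is in $\mathcal S$, and
$$\bar p(X)\le\tilde p(y):=P_\eta\big(f(\eta_Is)\ge f(y)\big).$$
Let $u(y)$ be the fraction of points $\tilde y\in\{-1,1\}^I$ with $f(\tilde y)\ge f(y)$. It is uniform on the positive multiples of $2^{-|I|}$ in $(0,1]$.

*Step 2: the patterns ranked near $\alpha$.* The points ranked above the cell $\{F=\tau,h=0\}$ have total probability
$$P(F>\tau)+P(F=\tau)P(h>0)\in[\alpha'-\epsilon,\alpha'].$$
Let $x^2=2(1-6/m)L$ with $x>0$. The top part of the cell is
$$\mathcal C=\{F=\tau,\ h=0,\ D\ge x\sqrt k\}.$$

The variables $(F\pm D)/2$ are independent copies of $B_{k/2}$. Choose an attainable pair with $F=\tau$ and $x\sqrt k\le D<x\sqrt k+4$. Since $\tau$ and $D$ are $o(k)$, Stirling's formula shows that this pair has probability
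$$k^{O(1)}\exp\Big(-(1+o(1))\frac{\tau^2+D^2}{2k}\Big)=\epsilon^{1-6/m+o(1)}.$$
The variable $h$ is independent of $(F,D)$ and $P(h=0)\ge\epsilon^{4/m}/4$. Hence $P(\mathcal C)\ge\epsilon^{1-2/m+o(1)}$.

Put $\omega=|I|^2\epsilon=\epsilon^{1-o(1)}$. Then $\omega=o(\alpha-\alpha')$ and $\alpha-\alpha'=o(P(\mathcal C))$. It follows that, eventually,
$$|u(y)-\alpha|\le\omega\quad\text{implies}\quad y\in\mathcal C.\tag{7}$$

*Step 3: their $p$-values.* Enumerate $I$ as $1,\dots,|I|$. Sampling without replacement gives, uniformly in $v\in\{-1,1\}^I$,
$$2^{|I|}P_\eta(\eta_I=v)=\prod_{i}\Big(1+v_i\frac{d-\sum_{j<i}v_j}{q-i+1}\Big)=1+\frac dq\sum_iv_i-\frac1q\sum_{i<j}v_iv_j+O(|I|^4\epsilon^2).$$
The expansion holds because each factor is $1+O(|I|\epsilon)$, and replacing its denominator by $q$ changes it by $O(|I|^2\epsilon^2)$.

Fix $y$ and take expectations over a uniform $\tilde y$. With $G=1\{f(\tilde y)\ge f(y)\}$ and $V=s'\tilde y$,
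$$\tilde p(y)=u(y)+\frac dqE\,GV-\frac1{2q}E\,G(V^2-|I|)+o(\epsilon).\tag{8}$$
In particular, $|\tilde p-u|\le\omega$ eventually. Every $y$ with $u(y)<\alpha-\omega$ therefore leads to rejection.

Now suppose $|u(y)-\alpha|\le\omega$, so that $y\in\mathcal C$ by (7). Write $G=G_0+G_1$ with $G_0=1\{F(\tilde y)>\tau\}$. Then $G_1$ is an indicator with $EG_1=u(y)-P(B_k>\tau)=O(1/k)$. Hence
$$|E\,G_1V|\le\sqrt{|I|EG_1}=O(1),\qquad E\,G_1(V^2-|I|)\ge-|I|EG_1=-O(1).$$

The function $G_0$ depends only on the coordinates in $I_1$ and is symmetric in them. Also, $\sum_{i\in I_1}s_i=\varsigma D(y)$. By the central limit theorem and uniform integrability,
$$E\,G_0V=\varsigma D(y)\frac{E\,G_0F}{k}=\varsigma\frac{D(y)}{\sqrt k}\big(\varphi(z)+o(1)\big)$$
and
$$E\,G_0(V^2-|I|)=(D(y)^2-k)\frac{E\,G_0(F^2-k)}{k(k-1)}=\Big(\frac{D(y)^2}{k}-1\Big)\big(z\varphi(z)+o(1)\big).$$
Insert these into (8) and use $D(y)\ge x\sqrt k$ to get, eventually,
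$$\tilde p(y)\le u(y)-(1+o(1))\varphi(z)\Big(\rho x+\frac{zx^2}{2q}\Big)+O(\epsilon)\le u(y)-(1-7/m)\mathcal E .$$

Since $\mathcal E\le\omega$ eventually, every $y$ with $u(y)\le\alpha+(1-7/m)\mathcal E$ leads to rejection. The rejection probability is thus at least $\alpha+(1-7/m)\mathcal E-2^{-|I|}$, and $2^{-|I|}=o(\epsilon)$. Since $m$ is arbitrary, the lower bound follows. The statement for $q_1=q_0$ follows from $\hat p=\bar p$. □

**Proof of Proposition 3.5.** Exchanging the arms and changing the sign of the data leaves both $p$-values unchanged. Either arm may therefore be taken to be the larger one.

(i) Assume $q_1\le q_0$. Let $X_1\sim N(0,\sigma^2)$, and let the other coordinates be standard normal. Consider the $|\Pi|q_1/q$ assignments with $\eta_1=1$. Their statistics are almost surely distinct. This is clear for $T$. For $T/\hat S$, the squared statistics of two such assignments $\eta\ne\eta^*$ are different rational functions: near $x=\eta$, the first is unbounded and the second is bounded.

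Let $J$ be the number of these assignments whose statistic is at least the observed one. By exchangeability of $X_2,\dots,X_q$, the count $J$ is uniform on $\{1,\dots,|\Pi|q_1/q\}$ and independent of $X_1$.

Let $\sigma\to\infty$. Given $X_1>0$, with probability tending to one, $T(w,X)>0>T(\eta,X)$ for all $\eta$ with $\eta_1=-1$. The $p$-value is then $J/|\Pi|$. The size is therefore at least
$$\frac12\min\Big\{1,\frac{\lfloor\alpha|\Pi|\rfloor q}{|\Pi|q_1}\Big\},$$
and $q/q_1=2/(1-\rho)$ gives the first bound.

If $q_1=q_0$, give both $X_1$ and $X_2$ variance $\sigma^2\to\infty$. Both are positive with probability $1/4$. In that case, with probability tending to one, every assignment that moves either of them has a smaller $T$. The fraction of assignments that move neither is $(q-2)/(4(q-1))$, and the same argument gives the second bound.

(ii) Assume $q_1>q_0$, so that $\kappa_1<\kappa_0$ and $\kappa_0/\kappa_1\to1$. Let $X_1,\dots,X_k$ be independent random signs and let the other coordinates be zero. Suppose $F=\sum_{i\le k}X_i\ge\tau$. For the observed assignment, $U=Fq_0/q\in(0,k]$.

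For a placebo assignment $\eta$, let $F_\eta=\sum_{i:\eta_i=1}X_i$, and let $n_\eta$ count the indices $i\le k$ with $\eta_i=1$. If $F_\eta<F$, then $U$ falls by at least one, while $\Lambda$ changes by a factor that tends to one. So $U/\sqrt\Lambda$ strictly falls for large $q$.

If $F_\eta=F$ and $n_\eta<k$, then $U$ is unchanged. The sum
$$\sum_{i:\eta_i=1}(X_i-\bar X)^2=n_\eta-2\bar XF_\eta+q_1\bar X^2$$
strictly falls. Hence $\Lambda$ rises, and $U/\sqrt\Lambda$ again strictly falls.

Add independent symmetric uniform noise that is small enough to preserve these strict inequalities. The law is then in $\mathcal S$. Because $\eta_1,\dots,\eta_k$ converge to independent random signs, on $\{F\ge\tau\}$ we eventually have
$$\hat p\le P_\eta(F_\eta>F)+P_\eta(n_\eta=k)\le P(B_k>\tau)+2^{-k}+o(1)<\alpha.\qquad\square$$

**Proof of Theorem 3.4.** If $\rho$ is bounded away from zero along a subsequence, Proposition 3.5(i) rules out convergence to $\alpha$ in all three parts. Assume from now on that $\rho\to0$. Part (i) then follows from Theorem 3.2(i).

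For (iii), sufficiency follows from (i) and $\hat p=\bar p$. For necessity, Lemma A.4 with $\alpha'=\alpha$ and large $\tau$ provides $k$ with
$$P(B_k>\tau)+2^{-k}<\alpha<P(B_k\ge\tau).$$
Apply Proposition 3.5(ii) along the subsequence on which $q_1\ne q_0$.

For (ii), Theorem 3.2(i) holds at all levels, so it suffices to show that $E|\hat p-\bar p|\to0$ uniformly over $\mathcal U$. Let $(U,\Lambda)$ and $(U^*,\Lambda^*)$ be the values of (2) at $w$ and at a random $\eta$. Then $E|\hat p-\bar p|$ is at most the probability that the comparisons $U^*\ge U$ and $U^*\ge U\sqrt{\Lambda^*/\Lambda}$ disagree.

Disagreement requires $S\ne\emptyset$. It also requires $W=U-U^*=\sum_{k\in S}w_kX_k$ to satisfy
$$|W|\le|U|\,|\Lambda^*-\Lambda|/\Lambda .$$
Because $\sum_{k\in S}w_k=0$,
$$\Lambda-\Lambda^*=(\kappa_1-\kappa_0)\Big(\sum_{k\in S}w_kX_k^2-2\bar XW\Big).$$
Put $\lambda=|\kappa_1-\kappa_0|/\min\{\kappa_1,\kappa_0\}$, which tends to zero.

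Fix $K>0$. By Chebyshev's inequality, conditional on the absolute values, both $|U|\le K|X|$ and $|\sum_kX_k|\le K|X|$ hold outside an event of probability $2K^{-2}$. When they hold and $q\ge2K^2$, we have $\Lambda\ge\min\{\kappa_1,\kappa_0\}|X|^2/2$. Disagreement then implies
$$|W|\le2\lambda K|X_S|+4\lambda K^2|W|/q,$$
where $X_S=(X_k)_{k\in S}$. For large $q$, this gives $|W|\le4\lambda K|X_S|$.

By Khinchin's representation of symmetric unimodal laws, $X_k=b_k\upsilon_k$, where the $\upsilon_k$ are independent and uniform on $[-1,1]$, and the $b_k>0$ are independent of them. Then $|X_S|\le|b_S|$. Conditional on $b$ and on a nonempty $S$, (F6) bounds the probability of $|W|\le4\lambda K|b_S|$ by $4\sqrt2\lambda K$. Thus, for large $q$,
$$\sup_{P\in\mathcal U}E|\hat p-\bar p|\le2K^{-2}+4\sqrt2\lambda K .$$
Let $q\to\infty$ and then $K\to\infty$. □
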